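# A Sharp Law of Robustness for ReLU Networks of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of robustness states that a deep neural network (DNN) needs about $Nd$ parameters to fit $N$ noisy samples in dimension $d$ with a bounded Lipschitz constant. Its proof assumes bounded weights and passes through the product of the spectral norms of the layers. Because this product can grow exponentially with depth, the bound weakens for deep architectures, and it has been unclear whether this loss is real. In this work, we settle the question for feedforward ReLU networks. We show that, up to logarithmic factors, fitting random data with depth $L$ and Lipschitz constant $\Lambda\le\sqrt d$ takes
$$\frac{d}{\Lambda^2}\cdot\frac{N}{\min\{L,\sqrt N\}}$$
nonzero parameters, for every $L$ above an absolute constant. The upper bound is attained with polynomially bounded weights, while the lower bound holds for arbitrary real weights. Depth therefore lowers the cost of a bounded Lipschitz constant from $Nd$ to $d\sqrt N$, and no further. At each depth, this cost is $d$ times that of interpolation alone.

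## 1. Introduction

The Lipschitz constant of a DNN plays two roles. A small value guarantees robustness to input perturbations and supports stability arguments in feedback control. A large attainable value indicates an expressive architecture. Zhou and Schoellig (2019) develop the second view. They bound the Lipschitz constant by the product of the spectral norms of the layers, estimate each factor through the extreme singular values of a Gaussian matrix, and interpret the exponential growth of the product as a benefit of depth. We ask whether this benefit survives when the function computed by the DNN must itself have a small Lipschitz constant.

Several works relate the size of a DNN to the data it can fit. Without a Lipschitz constraint, depth is known to help. Up to logarithmic factors, $N/\min\{L,\sqrt N\}$ parameters are sufficient (Vardi et al., 2022) and necessary (Bartlett et al., 2019) to fit $N$ samples at depth $L$. With a Lipschitz constraint, Bubeck et al. (2021) conjectured a trade-off between size and robustness for one hidden layer. Bubeck and Sellke (2023) proved a general form of it: a DNN of depth $L$ with $p$ polynomially bounded parameters that fits noisy data has Lipschitz constant
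$$\tilde\Omega\Big(\sqrt{Nd/(pL)}\Big). \tag{1}$$
The factor $L$ enters as the logarithm of the product of the spectral norms. Bubeck and Sellke also show that, for a purpose-built activation function, the bound on the weights cannot be dropped. Shmalo (2026) removes it for one hidden layer with piecewise linear activations.

These results leave the law undetermined for deep ReLU networks. The construction of Bubeck and Sellke (2023) matches (1) only when $L$ is treated as a constant. Constructions for robust memorization (Li et al., 2022; Egosi et al., 2025; Kim et al., 2025) use a number of parameters at least linear in $N$ once the robustness radius exceeds order $1/\sqrt d$. For a bounded Lipschitz constant and unrestricted depth, the best bounds on $p$ that we know of are thus $\sqrt{Nd}$ from below and $Nd$ from above.

In this work, we show that the answer is $d\sqrt N$, and we determine the full dependence on depth. Our construction has parallels with the analysis of Zhou and Schoellig (2019). Exponential amplification along a deep branch lets the DNN read many digits from each weight. For arbitrary separated data, the standard singular value estimate lets many such branches share one input layer at little cost in spectral norm. A gate keeps the amplification inside the branches from reaching the output. The matching lower bound comes from counting gradients instead of functions.

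## 2. Preliminaries

We consider DNNs $f:\mathbb R^d\to\mathbb R$ of the form
$$\mathbf h_0=\mathbf x,\qquad \mathbf h_l=\sigma(\mathbf W_l\mathbf h_{l-1}+\mathbf b_l)\quad(l=1,\dots,L),\qquad f(\mathbf x)=\mathbf W_{L+1}\mathbf h_L+b_{L+1}, \tag{2}$$
where $\sigma(t)=\max\{t,0\}$ acts element-wise and $\mathbf h_l\in\mathbb R^{n_l}$. The *depth* is the number $L\ge1$ of hidden layers. The *size* is the number of nonzero weights and biases. The widths $n_l$ are arbitrary.

We write $\rho(f)$ for the Lipschitz constant of $f$ on $\mathbb R^d$ in the $l_2$-norm, and $\rho_{\mathbb S}(f)\le\rho(f)$ for that of its restriction to the unit sphere $\mathbb S^{d-1}$. Our upper bounds control $\rho(f)$, and our lower bound applies to $\rho_{\mathbb S}(f)$.

As in Bubeck et al. (2021), *random data* are pairs $(\mathbf x_i,y_i)$, $i=1,\dots,N$, with $\mathbf x_i$ uniform on $\mathbb S^{d-1}$ and $y_i$ uniform on $\{-1,1\}$, all independent. We assume $N,d\ge2$. A DNN *interpolates* the data if $f(\mathbf x_i)=y_i$ for all $i$. For a depth budget $1\le L\le\infty$, we set
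$$M=\frac{N}{\min\{L,\sqrt N\}}, \tag{3}$$
which is the cost of interpolation alone. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

## 3. Lipschitz Constant and the Size of an Interpolating DNN

We state the results and outline the arguments in this section. Complete proofs are in App. A.

### 3.1 Upper Bound

We begin with the estimate on which the analysis of Zhou and Schoellig (2019) rests.

**Theorem 1 (Gaussian Random Matrix; see Rudelson and Vershynin, 2010).** *If $\mathbf G$ is an $m\times d$ matrix with independent standard normal entries, then $\mathbb E\|\mathbf G\|_2\le\sqrt m+\sqrt d$.*

A Gaussian layer with up to $d$ rows thus has a spectral norm of the same order as a single row. Suppose that $k$ branches each read a few of its rows and each fit most of the data. Their average then has a Lipschitz bound about $\sqrt k$ times smaller than that of one branch. For random data, disjoint blocks of input coordinates can replace the Gaussian rows.

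Each branch looks up a label from the signs of its inputs. The lookup is extremely steep, but only where one of these inputs is close to zero. We clip its output with a gate that vanishes there, so that the branch inherits the Lipschitz constant of the gate. This gives the following result, proved in App. A.2.

**Theorem 2 (Upper Bound on the Size of a Lipschitz Interpolant).** *There are absolute constants $C$ and $L_0$ such that the following holds for $L_0\le L\le\infty$ and $400q^2\le\Lambda\le\sqrt d$, with $q$ as specified below.*

*(a) Let $q=\lceil\log_2(16N)\rceil$. With probability at least $1-1/N$, random data are interpolated by a DNN with depth at most $L$, with $\rho(f)\le\Lambda$, and with size at most $Cq^4\,dM/\Lambda^2$. Its parameters are at most $C(N+d)$ in absolute value.*

*(b) Consider any $N$ points on $\mathbb S^{d-1}$ with labels in $\{-1,1\}$, such that points with opposite labels are at distance at least $\delta\in(0,2]$. Let $q=\lceil(\pi/\delta)\log(16N)\rceil$. These data are interpolated by a DNN with depth at most $L$, with $\rho(f)\le\Lambda$, and with size at most $Cq^4\,d(M+d)/\Lambda^2$.*

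For random data, Theorem 2 reaches Lipschitz constants of order $\log^2N$. When $N$ is polynomial in $d$, a second construction reaches a constant. It replaces the lookup from a few signs by a bilinear form whose matrix is packed into few weights (App. A.3).

**Theorem 3 (Interpolation with a Bounded Lipschitz Constant).** *For every $A\ge1$ there is a constant $C_A$ such that the following holds for $d\ge C_A$, $N\le d^A$ and $L_0\le L\le\infty$. With probability at least $1-1/d$, random data are interpolated by a DNN with depth at most $L$, with $\rho(f)\le C_A$, and with size at most $C_A\,dM\log^3(Nd)$. Its parameters are at most $C_A(Nd)^C$ in absolute value.*

### 3.2 Lower Bound

With unbounded weights, the parameter space cannot be discretized. We rely instead on a counting result.

**Theorem 4 (Sign Patterns; Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3).** *Let $P_1,\dots,P_s$ be real polynomials of degree at most $E\ge1$ in $m\le s$ variables. The vector $(\mathbb 1[P_j(\theta)>0])_{j\le s}$ takes at most $2(2esE/m)^m$ values as $\theta$ ranges over $\mathbb R^m$.*

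We use the weaker bound $(11sE)^m$. It also holds for $s<m$, because there are at most $2^s$ values.

Our argument has two steps. First, the rotation method of Maurey and Pisier (Pisier, 1986) turns a fit to random labels into a correlation between the gradients of the DNN at $N$ random points and independent random directions.

Second, these gradients have few degrees of freedom. One of the first $\lceil\sqrt N\rceil$ hidden layers has at most $p/\sqrt N$ neurons. All later layers affect each gradient only through a vector of this dimension. They therefore contribute at most $p\sqrt N$ degrees of freedom in total, however many of them there are. App. A.4 gives the details.

**Theorem 5 (Lower Bound on the Lipschitz Constant for Arbitrary Weights and Depth).** *Let $0<\varepsilon\le1$. For random data, the following holds with probability at least $1-1/N-2e^{-\varepsilon^2N/32}$. Every DNN (2), of any size $p\ge1$ and any depth $L$, that satisfies $\frac1N\sum_i(f(\mathbf x_i)-y_i)^2\le1-\varepsilon$ has*
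$$\rho_{\mathbb S}(f)\ \ge\ c\,\varepsilon\sqrt{\frac{Nd}{p\,\min\{L,\sqrt N\}\,\log(2Npd)}}.$$

The upper and lower bounds match (App. A.5).

**Corollary 6 (Sharp Law of Robustness).** *Let $p^\star$ be the smallest size of a DNN with depth at most $L$ and $\rho(f)\le\Lambda$ that interpolates random data. For every $A\ge1$ there is a constant $C_A\ge1$ such that, if $N\le d^A$, $C_A\le\Lambda\le\sqrt d$ and $L_0\le L\le\infty$, then*
$$\frac{c}{\log(Nd)}\cdot\frac{dM}{\Lambda^2}\ \le\ p^\star\ \le\ C_A\log^7(Nd)\cdot\frac{dM}{\Lambda^2}$$
*with probability at least $1-2/N-1/d-2e^{-N/32}$.*

### 3.3 Differences Compared to Earlier Results

- *The depth factor is real.* Theorems 2 and 3 attain (1), up to logarithmic factors, for all $L_0\le L\le\sqrt N$. They do so with polynomially bounded weights, the setting in which (1) was proved.
- *The benefit of depth ends at $\sqrt N$.* Beyond this depth, Theorem 5 is stronger than (1), even for bounded weights.
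- *Large weights do not help.* Theorem 5 extends the conclusion of Shmalo (2026) from one hidden ReLU layer to any number. The counterexample of Bubeck and Sellke (2023) therefore depends on its activation function.

Lipschitz control of deep approximants has also been studied in nonparametric regression (Shi et al., 2026). There the main concern is the approximation rate, whereas here it is the polynomial dependence on $d$.

## 4. Examples

### 4.1 Size as a Function of Depth

Table 1 specializes the results to a bounded Lipschitz constant.

*Table 1: Size needed to interpolate random data with $N\le d^A$, up to logarithmic factors.*

| Depth | Interpolation alone | $\rho(f)=O(1)$, earlier bounds for bounded weights | $\rho(f)=O(1)$, this work |
|---|---|---|---|
| $L_0$ | $N$ | $Nd$ | $Nd$ |
| $L_0\le L\le\sqrt N$ | $N/L$ | between $Nd/L$ and $Nd$ | $Nd/L$ |
| unrestricted | $\sqrt N$ | between $\sqrt{Nd}$ and $Nd$ | $d\sqrt N$ |

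For instance, take $N=d^4$. A DNN of constant depth needs about $d^5$ parameters, while a DNN of depth $d^2$ needs about $d^3$. A robust interpolant can thus have far fewer parameters than there are samples.

### 4.2 The Product of Spectral Norms as a Resource

Let $B=\prod_l\max\{1,\|\mathbf W_l\|_2\}$. For polynomially bounded weights, Bubeck and Sellke (2023) prove (1) with $\log(2B)$ in place of $L$. An interpolant with such weights, bounded Lipschitz constant and size $\tilde O(d\sqrt N)$ must therefore have $\log B=\tilde\Omega(\sqrt N)$.

Theorem 3 shows that such interpolants exist. This supports the interpretation of the product as a measure of expressiveness, even when the true Lipschitz constant is small. It also shows that constraining every layer to have spectral norm at most one gives up a saving of order $\sqrt N$ in size.

## 5. Discussion on the Assumptions

*Architecture.* The narrow-layer step in Theorem 5 uses the layered form (2). If skip connections are allowed, the same proof gives the bound with $L$ in place of $\min\{L,\sqrt N\}$, which is still sharp for $L\le\sqrt N$. We do not determine the optimal size with skip connections at larger depths. Our constructions also do not cover depths below $L_0$, such as a single hidden layer.

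*Activation function.* A fixed continuous piecewise linear activation with finitely many pieces can be simulated by ReLUs at the same depth and with a constant factor in size. Theorem 5 therefore also covers leaky ReLU and hard tanh.

*Precision.* As in Vardi et al. (2022), our weights are moderate in magnitude but carry up to $\tilde O(\min\{L,\sqrt N\})$ bits. The saving is in the number of real parameters. We make no claim about fixed-precision arithmetic or about training.

## 6. Conclusion

We determined, up to logarithmic factors, how size, depth and Lipschitz constant trade off when a ReLU DNN interpolates random data. The exponential amplification available to a deep architecture remains useful under a Lipschitz constraint, and it saves a factor of $\min\{L,\sqrt N\}$ in size. The price of the constraint is a factor of $d/\Lambda^2$, which neither additional layers nor larger weights can remove.

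## References

- M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- S. Bubeck, Y. Li, and D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.
- S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *Journal of the ACM*, 2023.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- A. Egosi, G. Yehudai, and O. Shamir. Logarithmic width suffices for robust memorization. *COLT*, 2025.
- M. Karppa, P. Kaski, and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. *ACM Transactions on Algorithms*, 2018.
- Y. Kim, C. Moon, and C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.
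- J. Kleinberg. Two algorithms for nearest-neighbor search in high dimensions. *STOC*, 1997.
- B. Li, J. Jin, H. Zhong, J. Hopcroft, and L. Wang. Why robust generalization in deep learning is difficult: Perspective of expressive power. *NeurIPS*, 2022.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.
- M. Rudelson and R. Vershynin. Non-asymptotic theory of random matrices: Extreme singular values. *Proceedings of the ICM*, 2010.
- J. Shi, Z. Chen, J. Huang, and H. Wang. Optimal deep nonparametric regression with uniformly bounded Lipschitz constants. arXiv:2611.23979, 2026.
- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- H. Siegelmann and E. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 1995.
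- G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.
- G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
- S. Zhou and A. P. Schoellig. An analysis of the expressiveness of deep neural network architectures based on their Lipschitz constants. arXiv:1912.11511, 2019.

## Appendix A. Proofs of the Results in Sec. 3

### A.1 Building Blocks

The identity $t=\sigma(t)-\sigma(-t)$ carries a real number through a layer with $O(1)$ parameters. DNNs can therefore be connected in series, or in parallel at equal depth, with their sizes adding up to a constant factor. We also use two further identities:
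$$\mathrm{cl}_\gamma(t):=\max\{-\gamma,\min\{\gamma,t\}\}=\sigma(t+\gamma)-\sigma(t-\gamma)-\gamma\qquad(\gamma\ge0), \tag{4}$$
$$st=\sigma(t+Rs)-\sigma(t-Rs)-Rs\qquad(s\in\{-1,1\},\ |t|\le R). \tag{5}$$
We abbreviate $\mathrm{cl}=\mathrm{cl}_1$. For $\mathbf u\in\mathbb R^q$, define a key and a gate by
$$\mathrm{key}(\mathbf u)=\sum_{j=1}^q2^{j-1}\big(\sigma(u_j)-\sigma(u_j-1)\big),\qquad \gamma(\mathbf u)=\sigma\Big(1-\sum_{j=1}^q\sigma(2-|u_j|)\Big).$$
Both are computed with constant depth and size $O(q)$. They have the following properties.

- The gate takes values in $[0,1]$ and is $\sqrt q$-Lipschitz.
- If $|u_j|\ge2$ for all $j$, then $\gamma(\mathbf u)=1$.
- If $\gamma(\mathbf u)>0$, then $|u_j|>1$ for all $j$, so $\mathrm{key}(\mathbf u)$ is the integer with binary digits $\mathbb 1[u_j>0]$.

The next lemma is essentially the memorization scheme of Vardi et al. (2022), with a base-four encoding in the style of Siegelmann and Sontag (1995). We include a proof for completeness.

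**Lemma 7 (Lookup).** *Assign a sign to each of at most $N$ integers in $[0,2^q)$, and let $1\le L\le\infty$. Some DNN $\mathbb R\to\mathbb R$ maps each of these integers to its sign and has depth at most $\min\{L,Cq\sqrt N\}$, size at most $CqM$, and parameters at most $C2^q$ in absolute value. Its depth depends only on $N$, $q$ and $L$.*

**Proof.** Let $1\le b\le N$ be an integer. Sort the given integers and cut the list into at most $\lceil N/b\rceil$ consecutive groups with at most $b$ members each. For each group, list its members with sign $+1$, and pad this list to length $b$ with the integer $2^q$. Writing each entry with $q+1$ binary digits gives bits $\beta_1,\dots,\beta_{b(q+1)}$. The *word* of the group is $\omega=\sum_j\beta_j4^{-j}\in[0,1/3]$.

A piecewise linear function with at most $2\lceil N/b\rceil$ breakpoints and slopes of magnitude at most $1/3$ maps each given integer $t$ to the word of its group. It needs one hidden layer and size $O(N/b)$.

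The first bit of a word is $\beta_1=\sigma(8\omega-1)-\sigma(8\omega-2)$, and $4\omega-\beta_1$ is the word of the remaining bits. A chain of constant width can thus read the bits in order while carrying $t$. During each run of $q+1$ bits, it accumulates the difference $e$ between $t$ and the listed integer. It then adds
$$\sigma(e+1)-2\sigma(e)+\sigma(e-1)=\mathbb 1[e=0]$$
to a counter. The final counter is $1$ if $t$ has sign $+1$ and is $0$ otherwise, so twice the counter minus one is the desired output.

This DNN has size $O(N/b+bq)$ and depth at most $C_0bq$, for an absolute constant $C_0$. If $L\ge C_0q$, choose $b=\lfloor\min\{L/(C_0q),\sqrt N\}\rfloor$. If $L<C_0q$, use piecewise linear interpolation of the signs instead, which has one hidden layer and size $O(N)=O(qM)$. ∎

### A.2 Proof of Theorem 2: Upper Bound on the Size of a Lipschitz Interpolant

Hashing by the signs of Gaussian projections is due to Charikar (2002). The counterexample of Bubeck and Sellke (2023) also reads a sign pattern as an integer. Suppressing a lookup on its transition regions is related to the filtering of Yarotsky (2018).

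Let $\mathbf P\in\mathbb R^{kq\times d}$ consist of blocks $\mathbf P_1,\dots,\mathbf P_k$ with $q$ rows each. Call block $r$ *good for* $i$ if both of the following hold:

- Every entry of $\mathbf P_r\mathbf x_i$ has absolute value at least $2$.
- No $\mathbf P_r\mathbf x_j$ with $y_j\ne y_i$ has the same sign vector as $\mathbf P_r\mathbf x_i$.

**Lemma 8 (Gated Average).** *Let $L\ge L_0$, and suppose that for each $i$ at least $3k/4$ blocks are good. Then the data are interpolated by a DNN with depth at most $L$, with size $O(\mathrm{nnz}(\mathbf P)+kqM)$, and with*
$$\rho(f)\le2\sqrt{q/k}\,\|\mathbf P\|_2.$$
*Here $\mathrm{nnz}$ counts nonzero entries.*

**Proof.** For each block $r$, assign the sign $y_i$ to the integer $\mathrm{key}(\mathbf P_r\mathbf x_i)$ whenever $r$ is good for $i$. By the definition of a good block, this assignment is consistent. Let $m_r$ be the DNN from Lemma 7 with depth budget $\lfloor L/2\rfloor$, and set
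$$g_r(\mathbf u)=\mathrm{cl}_{\gamma(\mathbf u)}\big(m_r(\mathrm{key}(\mathbf u))\big),\qquad f(\mathbf x)=\mathrm{cl}\Big(\frac2k\sum_{r=1}^kg_r(\mathbf P_r\mathbf x)\Big).$$
Each gate is carried alongside its lookup, and only a constant number of further layers is needed. This gives the stated depth and size.

We always have $|g_r|\le1$, and $g_r(\mathbf P_r\mathbf x_i)=y_i$ if $r$ is good for $i$. Hence $y_i\sum_rg_r(\mathbf P_r\mathbf x_i)\ge k/2$, so $f(\mathbf x_i)=y_i$.

Fix a closed orthant of $\mathbb R^q$, and let $a$ be the value of $m_r$ at the integer that encodes its signs. On this orthant,
$$g_r(\mathbf u)=\mathrm{cl}_{\gamma(\mathbf u)}(a).$$
Indeed, the key equals that integer where $\gamma>0$, and both sides vanish where $\gamma=0$. Since $\gamma\mapsto\mathrm{cl}_\gamma(a)$ is 1-Lipschitz, $g_r$ is $\sqrt q$-Lipschitz on every closed orthant, and therefore on $\mathbb R^q$. By the Cauchy–Schwarz inequality,
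$$|f(\mathbf x)-f(\mathbf x')|\le\frac{2\sqrt q}{k}\sum_r\|\mathbf P_r(\mathbf x-\mathbf x')\|\le2\sqrt{q/k}\,\|\mathbf P(\mathbf x-\mathbf x')\|.\qquad∎$$

**Proof of Theorem 2.** In both parts, take $k=\lceil256^2q^3d/\Lambda^2\rceil$. The range of $\Lambda$ gives
$$k\ge256^2q^3,\qquad kq\le2\cdot256^2q^4d/\Lambda^2\le d. \tag{6}$$

*Part (b).* Let $\mathbf P=32q\,\mathbf G$, where $\mathbf G$ has independent standard normal entries. Fix $i$ and a block. The entries of $\mathbf G\mathbf x_i$ are standard normal, so the probability that one of the $q$ entries in the block has magnitude below $1/(16q)$ is at most $1/16$.

A Gaussian row gives the same sign to two unit vectors at angle $\alpha$ with probability $1-\alpha/\pi$. The angle is at least the distance. The probability that some point with the opposite label shares the sign vector is therefore at most $N(1-\delta/\pi)^q\le1/16$.

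The blocks thus fail to be good for $i$ independently, each with probability at most $1/8$. By Hoeffding's inequality and a union bound, the hypothesis of Lemma 8 fails with probability at most $Ne^{-k/32}\le1/(2N)$.

By Theorem 1 and Markov's inequality, $\|\mathbf P\|_2\le64q(\sqrt{kq}+\sqrt d)$ with probability at least $1/2$. Some $\mathbf P$ has both properties, and Lemma 8 gives
$$\rho(f)\le128q^2+128q^{3/2}\sqrt{d/k}\le\Lambda.$$
The size bound follows from (6) and $\mathrm{nnz}(\mathbf P)\le kqd$.

*Part (a).* Write $\mathbf x_i=\boldsymbol\xi_i/\|\boldsymbol\xi_i\|$ with independent $\boldsymbol\xi_i\sim\mathcal N(0,\mathbf I_d)$. Since $d\ge400^2q^4$, we have $\|\boldsymbol\xi_i\|\le2\sqrt d$ for all $i$, except with probability $Ne^{-d/2}\le1/(2N)$.

Let $\mathbf P=64q\sqrt d\,[\mathbf I_{kq}\ \ \mathbf 0]$, which is well defined by (6). On the above event, $(\mathbf P\mathbf x_i)_j$ has the sign of $\xi_{ij}$ and magnitude at least $32q|\xi_{ij}|$. A block can then fail to be good for $i$ only in two ways:

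- One of its coordinates has $|\xi_{ij}|<1/(16q)$, which has probability at most $1/16$.
- Another point has the same signs on the block, which has probability at most $N2^{-q}\le1/16$.

These events are independent across blocks. As in part (b), the hypothesis of Lemma 8 holds, with total failure probability at most $1/N$. The lemma gives $\rho(f)\le128q^{3/2}\sqrt{d/k}\le\Lambda$ and size $O(kqM)$. All parameters are $O(2^q+q\sqrt d)=O(N+d)$. ∎

### A.3 Proof of Theorem 3: Interpolation with a Bounded Lipschitz Constant

We define a Lipschitz interpolant $F$ and then compute it exactly with a small DNN. The sampled tensor powers in Step 2 follow Valiant (2015) and Karppa et al. (2018). The packing in Step 3 is Kronecker substitution. The use of repetition to handle all inputs at once in Step 4 is familiar from nearest-neighbour search (Kleinberg, 1997).

Set $\kappa=\lceil4A\rceil+4$, $\tau=1/(280\kappa)$ and $\ell=\log(Nd)$. In this subsection, implied constants may depend on $A$.

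**Step 1: The interpolant.** Write $\mathbf x_i=\boldsymbol\xi_i/\|\boldsymbol\xi_i\|$ as above, and let $\mathbf s_i\in\{-1,1\}^d$ be the sign vector of $\mathbf x_i$. By Hoeffding's inequality and Gaussian concentration, we have, for all $i\ne j$,
$$|\langle\mathbf s_i,\mathbf s_j\rangle|\le d^{3/4},\qquad\|\boldsymbol\xi_i\|\le2\sqrt d,\qquad\#\{m:|\xi_{im}|<2\tau\}\le3\tau d, \tag{7}$$
except with probability $N^2e^{-\sqrt d/2}+Ne^{-d/2}+Ne^{-2\tau^2d}$. This is at most $1/d$ for $d\ge C_A$. Fix data satisfying (7), and define
$$t_m(\mathbf x)=\mathrm{cl}(2\sqrt d\,x_m),\qquad V_i=\frac1d\sum_{m=1}^d\sigma(2\tau-s_{im}t_m),\qquad\varphi_i=\min\{1,\sigma(7-V_i/\tau^2)\}.$$
Each $V_i$ is 2-Lipschitz. By (7), $V_i(\mathbf x_i)\le6\tau^2$, so $\varphi_i(\mathbf x_i)=1$. Let $U_i=\{\varphi_i>0\}=\{V_i<7\tau^2\}$. Then
$$\#\{m:s_{im}t_m(\mathbf x)\le\tau\}<7\tau d\qquad\text{for }\mathbf x\in U_i. \tag{8}$$

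If $U_i$ and $U_j$ met for $i\ne j$, then (8) would give $\langle\mathbf s_i,\mathbf s_j\rangle\ge(1-28\tau)d$, contradicting (7). The open sets $U_i$ are thus disjoint. Hence $F=\sum_iy_i\varphi_i$ interpolates the data. It is $(2/\tau^2)$-Lipschitz, because a segment from $U_i$ to $U_j$ contains a point where both $\varphi_i$ and $\varphi_j$ vanish.

A direct implementation of $F$ has three hidden layers and size $O(Nd)$. This proves the theorem when $L\le C'\ell$, for any fixed $C'$. From now on, assume $L>C'\ell$. We choose $c'$ small and then $C'$ large, both depending only on $A$, and set
$$b=\max\big\{1000,\lfloor\min\{c'L/\ell,\sqrt N\}\rfloor\big\},\qquad a=\max\{1000,\lceil1000N/b\rceil\}.$$
Then $b\ell\le c'L$ and $a+b\ell=O(M\ell)$.

**Step 2: A randomized decoder.** Fix $\boldsymbol\beta\in\{-1,1\}^N$. For $I\in\{1,\dots,d\}^\kappa$ and a sign vector $\mathbf s$, let $\chi_I(\mathbf s)$ be the product of the $\kappa$ entries of $\mathbf s$ indexed by $I$. Draw $I_1,\dots,I_a,J_1,\dots,J_b$ independently and uniformly, and define
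$$T(I,J)=\sum_{j=1}^N\beta_j\chi_I(\mathbf s_j)\chi_J(\mathbf s_j),\qquad Z(\mathbf s)=\frac1{ab}\sum_{\mu=1}^a\sum_{\nu=1}^bT(I_\mu,J_\nu)\chi_{I_\mu}(\mathbf s)\chi_{J_\nu}(\mathbf s).$$
We claim that, if $\mathbf s$ differs from $\mathbf s_i$ in at most $7\tau d$ coordinates, then
$$\mathbb P\big(\beta_iZ(\mathbf s)<1/2\big)\le1/10. \tag{9}$$

Let $\Gamma_{jj'}=(\langle\mathbf s_j,\mathbf s_{j'}\rangle/d)^\kappa$ and $c_j=(\langle\mathbf s,\mathbf s_j\rangle/d)^\kappa$. The matrix $\boldsymbol\Gamma$ is the Gram matrix of the unit vectors $(\mathbf s_j/\sqrt d)^{\otimes\kappa}$. By (7), its absolute row sums are at most $1+Nd^{-\kappa/4}\le1.1$. It follows that
$$\sum_jc_j^2\le\|\boldsymbol\Gamma\|_2\le1.1,\qquad\text{while}\qquad c_i^2\ge(1-14\tau)^{2\kappa}\ge0.9.$$

For uniform $I$, we have $\mathbb E[\chi_I(\mathbf s)\chi_I(\mathbf s')]=(\langle\mathbf s,\mathbf s'\rangle/d)^\kappa$. The summand $h=T(I,J)\chi_I(\mathbf s)\chi_J(\mathbf s)$ therefore satisfies
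$$\beta_i\mathbb Eh=\beta_i\sum_j\beta_jc_j^2\ge0.7,\qquad\mathbb Eh^2=\sum_{j,j'}\beta_j\beta_{j'}\Gamma_{jj'}^2\le1.1N,$$
$$\mathbb E\big(\mathbb E[h\mid I]\big)^2=\mathbb E\big(\mathbb E[h\mid J]\big)^2=\sum_{j,j'}\beta_j\beta_{j'}c_jc_{j'}\Gamma_{jj'}\le1.21.$$
Summands that share neither index are independent. Hence
$$\mathrm{Var}\,Z(\mathbf s)\le\frac{1.1N}{ab}+\frac{1.21}a+\frac{1.21}b<0.004,$$
and Chebyshev's inequality gives (9).

**Step 3: Computing the decoder.** The numbers $S_\nu=\sum_\mu T(I_\mu,J_\nu)\chi_{I_\mu}(\mathbf s)$ are integers in $[-aN,aN]$. Let $Q$ be a power of two in $[8aN,16aN)$, and put
$$\omega=\sum_{\nu=1}^b(S_\nu+aN)Q^{-\nu}.$$
This is an affine function of the $a$ values $\chi_{I_\mu}(\mathbf s)$. Each of these values is a piecewise linear function of a sum of $\kappa$ signs. Thus $\omega$ is computed with constant depth and size $O(a)$.

We have $Q\omega=(S_1+aN)+\omega'$, where $\omega'\in[0,1/2]$ encodes the remaining digits. Start from $w=Q\omega$. For $e=\log_2Q-1,\dots,0$, subtract
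$$2^e\big[\sigma(2(w-2^e)+1)-\sigma(2(w-2^e))\big]$$
from $w$. The fractional part of $w$ is at most $1/2$, so the bracket equals $\mathbb 1[w\ge2^e]$. This procedure recovers $\omega'$ and $S_1$ with $O(\ell)$ layers of constant width.

We repeat it $b$ times. After obtaining $S_\nu$, we multiply it by $\chi_{J_\nu}(\mathbf s)$ using (5) and add the result to a running sum. Provided that $\mathbf s$ can be read at every layer, $Z(\mathbf s)$ is computed with depth $O(b\ell)$ and size $O(a+b\ell)=O(M\ell)$.

**Step 4: Decoding on all of $U_i$.** Take $K$ independent copies of the decoder, and divide $(0,\tau)$ into $K$ disjoint open intervals of length $\tau/K$. Copy $r$ forms its input by applying a ramp to each $t_m(\mathbf x)$. The ramp equals $-1$ to the left of the $r$th interval, equals $+1$ to its right, and is linear on it. The $d$ values $t_m(\mathbf x)$ are carried through the DNN once, and each copy applies its ramp whenever it needs a coordinate.

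Call a copy *clean* at $\mathbf x$ if no $t_m(\mathbf x)$ lies in its interval. At most $d$ copies are not clean. If $\mathbf x\in U_i$, then by (8) every clean copy receives a sign vector to which (9) applies.

The set of clean copies and their inputs depend only on the position of each $t_m(\mathbf x)$ among the intervals, their endpoints and the two outer rays. There are at most $(2K+3)^d$ such configurations. Fix $i$ and a configuration that occurs in $U_i$. By (9) and Hoeffding's inequality, the probability that more than $K/5$ clean copies have $\beta_iZ<1/2$ is at most $e^{-K/50}$.

Choose $K=\lceil Cd\ell\rceil\ge20d$ with $C$ large enough that $N(2K+3)^de^{-K/50}<1$. Then some choice of the index tuples works for every $i$ and every configuration. For this choice and any $\mathbf x\in U_i$, at most $K/5+d\le K/4$ copies are unclean or wrong. Writing $Z_r(\mathbf x)$ for the output of copy $r$, we obtain
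$$D_{\boldsymbol\beta}(\mathbf x):=\frac4K\sum_{r=1}^K\mathrm{cl}(2Z_r(\mathbf x)),\qquad\beta_iD_{\boldsymbol\beta}(\mathbf x)\ge2\quad\text{for all }i\text{ and all }\mathbf x\in U_i. \tag{10}$$

**Step 5: Computing $F$.** Let $q=\lceil\log_2N\rceil$. Apply (10) to the $q$ sign vectors $\boldsymbol\beta$ that record the binary digits of $i-1$. This gives a map $\mathbf D:\mathbb R^d\to\mathbb R^q$ with $\mathrm{key}(\mathbf D)=i-1$ and $\gamma(\mathbf D)=1$ on $U_i$.

Feed this key into $d+1$ lookups from Lemma 7, each with at most $2N$ entries and depth budget $\lfloor L/3\rfloor$. Together they return $(\mathbf s_j,y_j)$ at the key $j-1$, and $(\mathbf s_N,y_N)$ at the other integers in $[0,2^q)$. From their outputs and the carried values $t_m(\mathbf x)$, evaluate the formula for $y_j\varphi_j(\mathbf x)$, using (5) for the products. This takes constant depth and size $O(d)$. Call the result $\psi(\mathbf x)$, and output
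$$f(\mathbf x)=\mathrm{cl}_{\gamma(\mathbf D(\mathbf x))}\big(\psi(\mathbf x)\big).$$

There are three cases.

- If $\mathbf x\in U_i$, then the gate is $1$ and $f(\mathbf x)=y_i\varphi_i(\mathbf x)$.
- If $\mathbf x$ lies in no $U_i$ and the gate is positive, then the key is an integer. Thus $\psi(\mathbf x)=y_j\varphi_j(\mathbf x)=0$ for some $j$, and $f(\mathbf x)=0$.
- If $\mathbf x$ lies in no $U_i$ and the gate is zero, then $f(\mathbf x)=0$.

Hence $f=F$ on $\mathbb R^d$.

The $qK$ decoders have total size $O(dM\ell^3)$. The lookups and the carried values cost $O(dM\ell)$. The depth is $O(b\ell)+L/3+O(1)\le L$. Every parameter is bounded by a fixed polynomial in $d$, $K$, $Q$ and $1/\tau$. ∎

### A.4 Proof of Theorem 5: Lower Bound for Arbitrary Weights and Depth

Let $\mathcal F(p,L)$ be the set of DNNs with size at most $p$ and depth at most $L$. Put
$$H=p\min\{L,\sqrt N\},\qquad\ell=\log(2Npd).$$
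For a DNN of depth $L'$, let $\mathbf D_l(\mathbf z)$ be the diagonal 0–1 matrix that marks the neurons of layer $l$ with positive pre-activation at $\mathbf z$. Define the *formal gradient*
$$G_f(\mathbf z)=\mathbf W_1^\top\mathbf D_1(\mathbf z)\cdots\mathbf W_{L'}^\top\mathbf D_{L'}(\mathbf z)\mathbf W_{L'+1}^\top.$$

Let $\nabla_{\mathbb S}$ denote the gradient on the sphere, and let $\Pi_{\mathbf z}$ be the projection onto $\mathbf z^\perp$. Every Lipschitz function $a$ on the sphere satisfies $\nabla_{\mathbb S}\sigma(a)=\mathbb 1[a>0]\nabla_{\mathbb S}a$ almost everywhere. By induction over the layers,
$$\nabla_{\mathbb S}f(\mathbf z)=\Pi_{\mathbf z}G_f(\mathbf z)\qquad\text{for almost every }\mathbf z\in\mathbb S^{d-1}. \tag{11}$$

The next lemma counts activation patterns layer by layer, as in Bartlett et al. (2019), but stops at a narrow layer.

**Lemma 9 (Gradients at $N$ Points).** *Fix $\mathbf z_1,\dots,\mathbf z_N$. The set $\{(G_f(\mathbf z_i))_{i\le N}:f\in\mathcal F(p,L)\}$ is contained in the union of at most $e^{CH\ell}$ images of polynomial maps, each with at most $2H$ variables and degree at most $p+1$.*

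**Proof.** Repeatedly delete hidden neurons with no nonzero outgoing weight. This changes neither $f$ nor $G_f$. If a layer becomes empty, then $f$ is constant and $G_f=0$. Otherwise, there are at most $p$ hidden neurons, and hence at most $p$ hidden layers.

An *architecture* consists of the widths and the positions of the nonzero parameters. There are at most $2^p$ sequences of widths, and each offers at most $(p+1)(p+d+1)$ positions. There are therefore at most $e^{Cp\ell}$ architectures. Fix one, with depth $L'$ and parameter vector $\theta$, and let $s=\lceil\sqrt N\rceil$.

*Case $L'\le s$.* Set $j=L'$. Once the matrices $\mathbf D_l(\mathbf z_i)$ are fixed for $l\le j$ and $i\le N$, the formal gradients are polynomials in $\theta$ of degree at most $p+1$.

*Case $L'>s$.* Now $H=p\sqrt N$. Choose $j\le s$ with $n_j\le p/s$. Then
$$G_f(\mathbf z_i)=\mathbf W_1^\top\mathbf D_1(\mathbf z_i)\cdots\mathbf W_j^\top\mathbf D_j(\mathbf z_i)\,\mathbf c_i\qquad\text{for some }\mathbf c_i\in\mathbb R^{n_j}.$$
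Treat $\mathbf c_1,\dots,\mathbf c_N$ as free variables. Once the matrices $\mathbf D_l(\mathbf z_i)$ are fixed for $l\le j$, the right-hand sides form a polynomial map of degree at most $p+1$ in at most $p+Np/s\le2H$ variables.

It remains to count the choices of these matrices. Suppose that they are fixed in all layers before $l$. The pre-activations of layer $l$ at the $N$ points are then at most $Np$ polynomials in $\theta$ of degree at most $p$. By Theorem 4, layer $l$ has at most $(11Np^2)^p$ patterns. In both cases $j\le2\min\{L,\sqrt N\}$, so there are at most $(11Np^2)^{2H}$ choices in total. ∎

For $\mathbf z=(\mathbf z_1,\dots,\mathbf z_N)$ with entries on the sphere, define
$$\mathcal A(\mathbf z)=\big\{(\Pi_{\mathbf z_i}G_f(\mathbf z_i))_{i\le N}:f\in\mathcal F(p,L)\big\}\cap\big\{\mathbf a\in\mathbb R^{Nd}:\|\mathbf a\|\le\sqrt N\big\}.$$

**Lemma 10 (Gaussian Width).** *Let $\mathbf g=(\mathbf g_1,\dots,\mathbf g_N)$, where the $\mathbf g_i$ are independent standard Gaussian vectors in $\mathbf z_i^\perp$. Then $\mathbb E\sup_{\mathbf a\in\mathcal A(\mathbf z)}\langle\mathbf a,\mathbf g\rangle\le C_1\sqrt{NH\ell}$ for an absolute constant $C_1$.*

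**Proof.** Write $m=Nd$. Take one polynomial map from Lemma 9 and compose it with the projections $\Pi_{\mathbf z_i}$. Compare each of its $m$ coordinates with the $2m+1$ levels $r\sqrt N/m$, for integers $|r|\le m$. By Theorem 4, these comparisons have at most $(11m(2m+1)(p+1))^{2H}$ outcomes.

Two points of $\mathcal A(\mathbf z)$ with the same outcome differ by at most $\sqrt N/m$ in each coordinate, and hence by at most $\sqrt{N/m}$ in norm. Taking the union over all maps, $\mathcal A(\mathbf z)$ contains a $\sqrt{N/m}$-net with at most $e^{CH\ell}$ points.

The expected maximum over this net is at most $\sqrt N\sqrt{2CH\ell}$. Passing to the whole set adds at most $\sqrt{N/m}\,\mathbb E\|\mathbf g\|\le\sqrt N$. ∎

Let $\bar f$ denote the mean of $f$ on the sphere, and define
$$X(p,L)=\sup\Big\{\sum_{i=1}^Ny_i\big(f(\mathbf x_i)-\bar f\big):f\in\mathcal F(p,L),\ \rho_{\mathbb S}(f)\le1\Big\}.$$

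**Lemma 11 (Correlation with the Labels).** *With probability at least $1-e^{-H\ell}$, we have $X(p,L)\le C\sqrt{NH\ell/d}$.*

**Proof.** Let $\Theta\in[0,\pi]$ have the law of the angle between two independent uniform points on the sphere, so that $\mathbb E\Theta=\pi/2$. Given the data, draw the following independently for each $i$:

- a uniform unit vector $\mathbf v_i\perp\mathbf x_i$;
- an angle $\alpha_i$ with density $\frac2\pi\mathbb P(\Theta>t)$ on $[0,\pi]$;
- a radius $r_i$ distributed as the norm of a standard Gaussian vector in $\mathbb R^{d-1}$.

Set
$$\mathbf z_i=\mathbf x_i\cos\alpha_i+\mathbf v_i\sin\alpha_i,\qquad\mathbf u_i=y_i(\mathbf x_i\sin\alpha_i-\mathbf v_i\cos\alpha_i),\qquad\mathbf g_i=r_i\mathbf u_i.$$
Without conditioning on the data, the pairs $(\mathbf z_i,\mathbf u_i)$ are independent orthonormal pairs whose law is invariant under orthogonal maps. Given $\mathbf z$, the $\mathbf g_i$ are therefore independent standard Gaussian vectors in $\mathbf z_i^\perp$.

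Let $Y=\sup_{\mathbf a\in\mathcal A(\mathbf z)}\langle\mathbf a,\mathbf g\rangle$. This is a semialgebraic, and hence measurable, function of $(\mathbf z,\mathbf g)$. It is nonnegative because $\mathbf 0\in\mathcal A(\mathbf z)$.

Now fix the data and a DNN $f\in\mathcal F(p,L)$ with $\rho_{\mathbb S}(f)\le1$. For an independent $\Theta$, the point $\mathbf x_i\cos\Theta+\mathbf v_i\sin\Theta$ is uniform on the sphere. Hence
$$\bar f-f(\mathbf x_i)=\mathbb E\int_0^\Theta\frac{d}{dt}f(\mathbf x_i\cos t+\mathbf v_i\sin t)\,dt.$$
Given the data, $\mathbf z_i$ has a density on the sphere, so (11) holds at $\mathbf z_i$ almost surely. Fubini's theorem then gives
$$y_i\big(f(\mathbf x_i)-\bar f\big)=\frac{\pi}{2\,\mathbb Er_i}\,\mathbb E\big[\langle\Pi_{\mathbf z_i}G_f(\mathbf z_i),\mathbf g_i\rangle\,\big|\,\text{data}\big].$$

By (11), each projected gradient almost surely has norm at most one, so their tuple belongs to $\mathcal A(\mathbf z)$. Also, $\mathbb Er_i\ge(d-1)/\sqrt d\ge\sqrt d/2$. Summing over $i$ and then taking the supremum over $f$ yields
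$$X(p,L)\le\frac\pi{\sqrt d}\,\mathbb E[Y\mid\text{data}].$$

Given $\mathbf z$, the variable $Y$ is a $\sqrt N$-Lipschitz function of $\mathbf g$. For $\lambda>0$, Jensen's inequality, Gaussian concentration and Lemma 10 give
$$\mathbb E\exp\big(\lambda\sqrt d\,X(p,L)/\pi\big)\le\mathbb Ee^{\lambda Y}\le\exp\big(\lambda C_1\sqrt{NH\ell}+\lambda^2N/2\big).$$
Markov's inequality with $\lambda=\sqrt{2H\ell/N}$ proves the lemma with $C=\pi(C_1+\sqrt2)$. ∎

**Proof of Theorem 5.** Apply Lemma 11 to all pairs $1\le L\le p$. Since $H\ge p$, the total failure probability is at most
$$\sum_{p\ge1}p\,(2Npd)^{-p}\le1/N.$$
Depths $L>p$ give no further nonconstant functions, by the first paragraph of the proof of Lemma 9. The bound of Lemma 11 therefore holds for all $p$ and $L$ simultaneously. By Hoeffding's inequality, we also have $|\sum_iy_i|\le\varepsilon N/4$, except with probability $2e^{-\varepsilon^2N/32}$.

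Assume both events, and let $f$ be as in the theorem. By (4), the function $f_1=\mathrm{cl}\circ f$ belongs to $\mathcal F(2p+5,L+1)$. Clipping increases neither the squared error nor the Lipschitz constant.

Since $(f_1-y)^2\ge1-2yf_1$, we have $\sum_iy_if_1(\mathbf x_i)\ge\varepsilon N/2$. Since $|\bar f_1|\le1$, it follows that
$$\sum_iy_i\big(f_1(\mathbf x_i)-\bar f_1\big)\ge\varepsilon N/4.$$
In particular, $f_1$ is not constant on the sphere. Dividing its output layer by $\rho_{\mathbb S}(f_1)$ gives
$$\frac{\varepsilon N}4\le\rho_{\mathbb S}(f_1)\,X(2p+5,L+1)\le C\rho_{\mathbb S}(f)\sqrt{\frac{Np\min\{L,\sqrt N\}\log(2Npd)}d}.$$
Rearranging completes the proof. ∎

### A.5 Proof of Corollary 6: Sharp Law of Robustness

For the upper bound, let $q=\lceil\log_2(16N)\rceil$. If $\Lambda\ge400q^2$, apply Theorem 2(a). Otherwise, $\Lambda^2=O(\log^4(Nd))$, and Theorem 3 gives size at most a constant depending on $A$ times $\log^7(Nd)\,dM/\Lambda^2$.

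For the lower bound, we may assume $p^\star\le Nd$, since $dM/\Lambda^2\le Nd$. Then $\log(2Np^\star d)\le3\log(Nd)$, and Theorem 5 with $\varepsilon=1$ gives the claim. ∎
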